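# The Least Bias of Sampled Backups in Robust Situational Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the robust situational Markov decision process (RS-MDP) of Zhang et al. (2023), an adversary may replace an uncontrollable context but cannot alter the state transition. The Bellman backup therefore contains a minimum over contexts of an expectation over next states. Their algorithms put one sampled next state inside this minimum, which can cause bias when the transition is random. We determine how much bias can be removed by any rule that uses at most $m$ sampled next states. Variance and computation are unrestricted, and bias is measured in the worst case over next-state distributions and values in $[-1,1]$.

With $2\le n\le m^2$ contexts, the least bias is $n^{1/4}/m$ up to powers of $\log m$. With $n\ge m^{2+\delta}$ contexts, it is $\min\{1,\sqrt{\log n/m}\}$ up to a constant depending on $\delta$, so plain batch averaging has the optimal order. For Lipschitz values on a cube of fixed dimension $d$, it is $m^{-\min\{1,\,1/2+2/d\}+o(1)}$. For a fixed discount factor and contamination level, the finite-context rates also give the best worst-case limiting error of expected Q-iteration with such backups.

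## 1. Introduction

Many control tasks depend on a quantity that the agent observes but cannot influence, such as the demand for a product or the motion of another vehicle. Zhang et al. (2023) call this quantity the *context*. In their RS-MDP, an adversary chooses the next context with probability $\beta$. They smooth the resulting minimum by a softmin and bound the error of the smoothed Bellman iteration (their Theorem 3.1).

That bound assumes that the expectation over next states is computed exactly. Their algorithms instead evaluate the minimum or softmin at one observed next state (their Equations 5 and 12). This substitution is harmless when the next state is determined by the current state, context and action, as in their cruise-control example. Otherwise it lets the adversary see the next state before choosing the context, and so it changes the fixed point.

The difficulty comes from the factorization that defines an RS-MDP. When the whole transition is contaminated, the worst-case term is $\min_s V(s)$. It contains no expectation, and one sample gives an unbiased target (Wang & Zou, 2021).

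A natural remedy is to average $m$ sampled next states before minimizing. With $n$ contexts, this leaves a bias of at most $\sqrt{2\log n/m}$. One can go further with the jackknife, the bootstrap or extrapolation. These corrections may increase variance, but the fixed points of the expected update depend only on the mean of the target. We ask how small the bias can be made by *any* correction. With two contexts, classical approximation theory suggests a gain from $m^{-1/2}$ to $m^{-1}$. To our knowledge, the dependence on the context space had not been determined. Section 5 discusses the closest work.

Our contributions are the following.

- (Section 3.1) We determine the least bias for every number of contexts, up to logarithmic factors. It grows like $n^{1/4}/m$ until $n=m^2$. For $n\ge m^{2+\delta}$, no rule improves on averaging by more than a factor depending on $\delta$.
- (Section 3.2) For Lipschitz values on $[0,1]^d$, we find the exact exponent of the least bias. The exponent 1 is attainable if and only if $d\le4$.
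- (Section 4) For finite context spaces, we turn these results into bounds on the error of sampled backups and a lower bound on the loss of the greedy policy.

## 2. Problem Formulations

An RS-MDP has states $s$, contexts $z\in\mathcal Z$, actions $a$, rewards $r(s,z,a)\in[-1,1]$ and parameters $\gamma,\beta\in(0,1)$. Nominally, $s'\sim P(\cdot|s,z,a)$ and $z'\sim\bar P(\cdot|z)$ are independent. The optimal robust Q-function $Q^*$ is the fixed point of the $\gamma$-contraction

$$\mathcal BQ(s,z,a)=r(s,z,a)+\gamma(1-\beta)\,\mathbb E_{s',z'}V(s',z')+\gamma\beta\min_{z''}\mathbb E_{s'}V(s',z''),\tag{1}$$

where $V(s,z)=\max_aQ(s,z,a)$.

Only the last term of (1) is hard to sample. A sampled next state reveals the function $X=V(s',\cdot)$, which we call a *profile*. We rescale profiles to take values in $[-1,1]$.

Let $\mathcal F$ be a class of profiles. An *$m$-sample rule* is any function $T:\mathcal F^m\to\mathbb R$. The *least bias* is

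$$b(\mathcal F,m)=\inf_T\ \sup_p\ \Big|\mathbb E\,T(X_1,\dots,X_m)-\min_z\mathbb E X_1(z)\Big|,\tag{2}$$

where $p$ ranges over finitely supported distributions on $\mathcal F$ and the $X_i$ are independent with law $p$. We call the supremum in (2) the bias of $T$.

An integrable randomized rule can be replaced by its conditional mean. Thus (2) covers softmins at any temperature, randomly sampled contexts, the jackknife, the bootstrap, cross-validation within a batch, and multilevel estimators truncated at $m$ samples.

We write $b_n(m)$ when $\mathcal F=[-1,1]^n$. We write $b_d^{\rm Lip}(m)$ when $\mathcal F$ consists of the functions $[0,1]^d\to[-1,1]$ that are 1-Lipschitz in the maximum norm. Both quantities are nonincreasing in $m$, and nondecreasing in $n$ and $d$ respectively.

The *plug-in rule* is $\min_z\frac1m\sum_iX_i(z)$. Hoeffding's lemma and the usual maximal inequality bound its bias by $\sqrt{2\log n/m}$. Together with the rule $T=0$, this gives

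$$b_n(m)\le\min\Big\{1,\sqrt{2\log n/m}\Big\}.\tag{3}$$

### 2.1. A Motivating Example

A car swerves and lands in the left lane with probability $(1+u)/2$, and otherwise in the right lane. The context says which lane is blocked. The next value is $-1$ in the blocked lane and $1$ in the free lane. The worst-case expected value is $-|u|$.

The one-sample minimum always returns $-1$. At $u=0$, the plug-in rule has mean about $-\sqrt{2/(\pi m)}$, although the correct value is zero.

In this example, the means of $m$-sample rules are exactly the polynomials in $u$ of degree at most $m$. The least bias is therefore the error of the best polynomial approximation of $|u|$, which is asymptotically about $0.28/m$ (Bernstein, 1914). A corrected batch of size $m$ thus has the same order of bias as an uncorrected batch of size $m^2$.

## 3. The Least Bias of a Backup

We now show how much of this gain survives in a larger context space. Throughout, $m\ge2$ and logarithms are natural.

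### 3.1. Finitely Many Contexts

**Theorem 3.1.** *There are absolute constants $c,C>0$, and a constant $c_\delta>0$ for each $\delta>0$, such that the following hold.*

*(a) If $2\le n\le m^2$, then*

$$\frac{c}{\log^{3/2}m}\cdot\frac{n^{1/4}}m\ \le\ b_n(m)\ \le\ C\log^3m\cdot\frac{n^{1/4}}m .$$

*(b) If $n\ge m^{2+\delta}$, then*

$$c_\delta\min\Big\{1,\sqrt{\tfrac{\log n}m}\Big\}\ \le\ b_n(m)\ \le\ \min\Big\{1,\sqrt{\tfrac{2\log n}m}\Big\}.$$

The lower bounds are proved in Appendix A.1 and the upper bound of (a) in Appendix A.2. For $m^2\le n\le m^3$, monotonicity and (3) give $b_n(m)=m^{-1/2}$ up to logarithmic factors, so every $n$ is covered. Part (a) also shows that the exponent 2 in part (b) cannot be lowered.

The exponent $1/4$ comes from two square roots. Ignoring logarithms, a minimum of $n$ numbers is approximated by a Fourier series whose coefficients have total size $e^{K}$ with $K\approx\sqrt n$. Evaluating this series at an average of $N\approx\varepsilon^{-2}$ samples would give accuracy $\varepsilon$. We show that the mean of each Fourier term can be reproduced to within $e^{-K}$ from only about $\sqrt{NK}$ samples, however the contexts are correlated. Hence $m\approx n^{1/4}/\varepsilon$ samples suffice.

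For the lower bounds, we show that a symmetric rule with small bias is bounded by $e^{3m}$. We then make each context dangerous with probability $t$, using two priors whose samples are exponentially hard to distinguish. The mean of the rule is then close to a polynomial in $t$ of low degree. Such a polynomial cannot react quickly enough when the first dangerous context appears.

**Remark (few next states suffice).** The lower bounds hold, up to a factor of 2, for distributions with at most $R=\lceil8\log n/b_n(m)^2\rceil$ atoms. Suppose $T$ has bias $b$ on these distributions. Draw $m$ indices uniformly from $\{1,\dots,R\}$, assign a fresh sample to each distinct index, and apply $T$. This $m$-sample rule simulates $T$ on the empirical distribution of $R$ draws. Its bias on every $p$ is therefore at most $b+\sqrt{2\log n/R}$, which gives $b\ge b_n(m)/2$. When $m^{2+\delta}\le n\le e^m$, only $O_\delta(m)$ next states are needed.

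### 3.2. Continuous Contexts

Zhang et al. introduce the softmin to handle continuous contexts. For arbitrary bounded profiles on a continuum, Theorem 3.1(b) shows that the bias stays above an absolute constant for every $m$. For Lipschitz profiles, there is a critical dimension.

**Theorem 3.2.** *For every fixed $d\ge1$, as $m\to\infty$,*

$$b_d^{\rm Lip}(m)=\begin{cases}m^{-1+o(1)},&d\le4,\\ m^{-1/2-2/d+o(1)},&d\ge4.\end{cases}$$

The proof is in Appendix A.3. At spatial scale $h$, a Lipschitz profile behaves like $h^{-d}$ separate contexts whose values vary by $h$. By Theorem 3.1(a), this scale forces a bias of about $h^{1-d/4}/m$ as long as $h^{-d}\le m^2$. The coarsest scale is worst below dimension four, and the scale $h=m^{-2/d}$ is worst above it. The upper bound uses one rule for all scales at once.

## 4. Application to Robust Situational Q-Iteration

Let $|\mathcal Z|=n$ and $H=1/(1-\gamma)$. Clip $V$ to $[-H,H]$, which changes neither $Q^*$ nor the contraction property of (1). A rule $\Psi:([-H,H]^n)^m\to\mathbb R$ gives the expected backup

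$$\mathcal B_\Psi Q(s,z,a)=r(s,z,a)+\gamma(1-\beta)\,\mathbb EV(s',z')+\gamma\beta\,\mathbb E\,\Psi\big(V(s_1',\cdot),\dots,V(s_m',\cdot)\big),$$

where the $s_i'$ are independent draws from $P(\cdot|s,z,a)$. Call $\Psi$ *normalized* if it returns $v$ whenever every entry of its input equals $v$. The sampled minimum and softmin are normalized.

**Theorem 4.1.** *Let $n,m\ge2$ and $\gamma,\beta\in(0,1)$.*

*(a) For every normalized $\Psi$, there is a finite RS-MDP with $n$ contexts and two actions in which $\mathcal B_\Psi$ has exactly one fixed point $Q$, with the following property. Both $\|Q-Q^*\|_\infty$ and the loss in robust value of its greedy policy at the initial state are at least*

$$\frac{\gamma\beta}{4(1-\gamma)}\,b_n(m).$$

*(b) There is a normalized $\Psi$ such that, in every finite RS-MDP with $n$ contexts, the iterates $Q_t=\mathcal B_\Psi Q_{t-1}$ satisfy*

$$\|Q_t-Q^*\|_\infty\le\gamma^t\|Q_0-Q^*\|_\infty+\frac{3\gamma\beta}{(1-\gamma)^2}\,b_n(m).$$

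The proof is in Appendix A.4. Any version of the error bound of Zhang et al. for normalized $m$-sample backups must therefore contain a term proportional to $b_n(m)$, whatever the temperature. For fixed $\gamma$ and $\beta$, a term of this order is also attainable.

## 5. Related Works

**Robust Q-learning:** Wang & Zou (2021) treat contamination of the whole transition, where one sample gives an unbiased target. For Kullback–Leibler uncertainty, Liu et al. (2022) remove bias by the multilevel method of Blanchet & Glynn (2015), whose batch size is random and unbounded. Our lower bounds apply once such a method is truncated. They do not apply to algorithms that accumulate a transition model across updates.

**Estimating an extreme mean:** The nonexistence of unbiased estimators of the larger of two normal means goes back to Blumenthal & Cohen (1968). Aven (1985) and van Hasselt (2013) analyze the plug-in rule, and the latter also studies cross-validation. Viakhirev et al. (2026) give sharp bounds on the bias of reporting the selected winner. Dentcheva & Lin (2021) study bias reduction in sample-based optimization. The quantitative bounds in these works concern particular rules, whereas (2) optimizes over all rules.

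The link between bias and polynomial approximation is standard in functional estimation, as are priors with matching moments (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016; Jiao & Han, 2020). We use both ideas. Lower bounds on mean squared error do not by themselves bound (2), as Section 2.1 illustrates.

**Approximate degree:** The closest techniques come from Boolean complexity. We use the Chebyshev approximation of AND and the Markov-inequality argument of Nisan & Szegedy (1994).

The exponent $1/4$ has a Boolean precedent. A DNF with $n$ terms on $k$ bits has approximate degree $\tilde O(n^{1/4}\sqrt k)$ (Childs et al., 2012; Bun et al., 2019), and Surjectivity on $k$ items has approximate degree $\tilde\Theta(k^{3/4})$ (Sherstov, 2018; Bun et al., 2018). From Sherstov (2018) and Bun et al. (2019) we take the plan of expanding a function into simple terms of small total weight and approximating each term to exponential accuracy. Sherstov's (2022) nearly linear lower bound for polynomial-size DNFs is a Boolean counterpart of Theorem 3.1(b).

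Those results concern conjunctions of bits. Here the terms are thresholds of arbitrarily correlated means, and the approximation must hold on the whole probability simplex. Lemma A.5 supplies this step. Its univariate ingredient is a complex version of the familiar approximation of the exponential (see Sachdeva & Vishnoi, 2014).

## 6. Conclusions and Future Works

We have determined how far the sampled backup of an RS-MDP can be corrected with a bounded batch. The gain in the exponent over averaging disappears at $m^2$ contexts. For Lipschitz values, it begins to shrink above dimension four.

The rules behind our upper bounds show that the lower bounds are nearly tight. They may have enormous variance and running time, and we do not propose them for practice. It remains to remove the logarithmic gap in Theorem 3.1(a) and the factor $1/(1-\gamma)$ between the two parts of Theorem 4.1.

## References

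Aven, T. Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables. *Journal of Applied Probability*, 22, 1985.

Bernstein, S. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37, 1914.

Blanchet, J. and Glynn, P. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Winter Simulation Conference*, 2015.

Blumenthal, S. and Cohen, A. Estimation of the larger of two normal means. *Journal of the American Statistical Association*, 63, 1968.

Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.

Bun, M., Kothari, R., and Thaler, J. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In *STOC*, 2018.

Bun, M., Kothari, R., and Thaler, J. Quantum algorithms and approximating polynomials for composed functions with shared inputs. In *SODA*, 2019. arXiv:1809.02254.

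Cai, T. and Low, M. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

Childs, A., Kimmel, S., and Kothari, R. The quantum query complexity of read-many formulas. In *ESA*, 2012.

Dentcheva, D. and Lin, Y. Bias reduction in sample-based optimization. arXiv:2103.07553, 2021.

Jiao, J. and Han, Y. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*, 66, 2020.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Liu, Z., Bai, Q., Blanchet, J., Dong, P., Xu, W., Zhou, Z., and Zhou, Z. Distributionally robust Q-learning. In *ICML*, 2022.

Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

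Sachdeva, S. and Vishnoi, N. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

Sherstov, A. Algorithmic polynomials. In *STOC*, 2018.

Sherstov, A. The approximate degree of DNF and CNF formulas. In *STOC*, 2022.

van Hasselt, H. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.

Viakhirev, I., Borodin, K., and Mkrtchian, G. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

Wang, Y. and Zou, S. Online robust reinforcement learning with model uncertainty. In *NeurIPS*, 2021.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

Zhang, J., Zheng, Y., Zhang, C., Zhao, L., Song, L., Zhou, Y., and Bian, J. Robust situational reinforcement learning in face of context disturbances. In *ICML*, 2023.

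## A. Proofs

### A.1. Proof of the Lower Bounds in Theorem 3.1

Write $\|g\|_I=\sup_I|g|$. We use the classical inequalities of Markov, Chebyshev and Bernstein in the following forms (see Borwein & Erdélyi, 1995). For a real polynomial $g$ of degree at most $J$, any $\alpha,\varepsilon>0$ and any $\zeta\in\mathbb C$,

$$\|g'\|_{[0,1]}\le2J^2\|g\|_{[0,1]},\tag{4}$$

$$|g(\varepsilon)|\le e^{2J\sqrt{\varepsilon/\alpha}}\,\|g\|_{[-\alpha,0]},\tag{5}$$

$$|g(\zeta)|\le e^{J|\zeta|/\alpha}\,\|g\|_{[-\alpha,\alpha]}.\tag{6}$$

Negating the profiles lets us replace the minimum in (2) by a maximum, which we do in this subsection. Averaging a rule over the orderings of its arguments preserves its mean, so we may take rules to be symmetric.

**Lemma A.1.** *A symmetric $m$-sample rule with bias at most 1 satisfies $|T|\le e^{3m}$ everywhere.*

*Proof.* Let $F(p)$ be the mean of $T$ under $p$, so $|F|\le2$. Fix $x_1,\dots,x_m$, and let $p_S$ be the empirical distribution of $(x_i)_{i\in S}$. Then $|S|^mF(p_S)$ is the sum of $T(x_{i_1},\dots,x_{i_m})$ over all index tuples in $S^m$. Inclusion–exclusion retains only the tuples that use every index:

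$$m!\,T(x_1,\dots,x_m)=\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}|S|^mF(p_S).$$

Hence $|T|\le2\cdot2^mm^m/m!\le2(2e)^m\le e^{3m}$. □

Let $P_u$ be the law of $m$ independent signs with mean $u$. For priors $\nu_0,\nu_1$ on $[-1,1]$, put

$$M_i=\int P_u\,d\nu_i(u),\qquad\rho=\|M_1-M_0\|_1 .$$

**Lemma A.2.** *Let $k=n-1$, $\varepsilon,w\in(0,1]$ and $\kappa=\min\{1,kw\}$. Suppose that*

*(i) $\nu_1(\{\varepsilon\})\ge w$;*

*(ii) $\nu_0((0,1])$ and $\nu_1((\varepsilon,1])$ are at most $\kappa\varepsilon/(8k)$;*

*(iii) $\rho\le\frac{\kappa\varepsilon}{64k}\exp(-15m/\sqrt{kw})$.*

*Then $b_n(m)\ge\kappa\varepsilon/32$.*

*Proof.* Suppose a symmetric rule $T$ has bias at most $\kappa\varepsilon/32$. For $t\in[0,1]$, draw $u_1,\dots,u_k$ independently from $(1-t)\nu_0+t\nu_1$. Given these values, let a profile consist of $k$ independent signs with means $u_j$ and a last coordinate equal to zero. The average target is

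$$f(t)=\mathbb E\max\{0,u_1,\dots,u_k\}.$$

By (ii), $f(0)\le\kappa\varepsilon/8$ and $0\le f\le9\varepsilon/8$. Put $t_0=\kappa/(kw)\le1$. By (i),

$$f(t_0)\ge\varepsilon\big(1-(1-\kappa/k)^k\big)\ge\kappa\varepsilon/2 .$$

Let $g(t)$ be the mean of $T$ in this experiment, so $|g-f|\le\kappa\varepsilon/32$ on $[0,1]$. The $k$ random columns of the sample are independent, each with law $M_0+t(M_1-M_0)$. Thus $g$ is a polynomial. By Lemma A.1, its coefficient of $t^j$ has absolute value at most $e^{3m}\binom kj\rho^j\le e^{3m}(k\rho)^j$.

Let $g_D$ be the truncation of $g$ at degree $D=\lfloor\sqrt{kw}/5\rfloor$. Since $D+1\ge\max\{1,\sqrt{kw}/5\}$, condition (iii) gives

$$\|g-g_D\|_{[0,1]}\le2e^{3m}(k\rho)^{D+1}\le\kappa\varepsilon/32 .$$

It follows that $\|g_D\|_{[0,1]}\le2\varepsilon$ and $g_D(t_0)-g_D(0)\ge\kappa\varepsilon/4$. But (4) bounds this increment by $4D^2\varepsilon t_0\le4\kappa\varepsilon/25$, a contradiction. □

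**Lemma A.3.** *Let $1\le J\le m$ be an integer, $\alpha=\frac1{10}\sqrt{J/m}$, $0<\varepsilon\le\alpha$, $A\ge1$ and $0\le\eta\le1/2$. Suppose that every real polynomial $g$ of degree at most $J$ satisfies*

$$|g(\varepsilon)|\le A\|g\|_{[-\alpha,0]}+\eta\|g\|_{[-\alpha,\alpha]}.\tag{7}$$

*Then there are priors with*

$$\nu_1(\{\varepsilon\})\ge\frac1{A+2},\qquad\nu_0((0,1])\le2\eta,\qquad\nu_1((\varepsilon,1])\le2\eta,\qquad\rho\le e^{-J}.$$

*If $J=m$, then $\rho=0$.*

*Proof.* Embed the polynomials diagonally in $C[-\alpha,0]\oplus C[-\alpha,\alpha]$, with the seminorm $A\|g_1\|+\eta\|g_2\|$. The Hahn–Banach and Riesz theorems give signed measures $\lambda_1$ on $[-\alpha,0]$ and $\lambda_2$ on $[-\alpha,\alpha]$, of total variation at most $A$ and $\eta$, such that

$$\psi=\delta_\varepsilon-\lambda_1-\lambda_2$$

annihilates all polynomials of degree at most $J$.

The positive and negative parts of $\psi$ have the same mass $W$. We have $W\ge\psi(\{\varepsilon\})\ge1/2$ and $2W\le A+2$. Set $\nu_1=\psi^+/W$ and $\nu_0=\psi^-/W$. The first three claims follow because $\psi=\delta_\varepsilon-\lambda_2$ on $(0,\alpha]$.

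The density of $P_u$ with respect to uniform signs $\sigma_i$ is $\sum_Su^{|S|}\prod_{i\in S}\sigma_i$. The first $J$ moments of the priors agree, so Cauchy–Schwarz and Parseval give

$$\rho^2\le4\sum_{J<j\le m}\binom mj\alpha^{2j}\le4\sum_{j>J}(e/100)^j\le e^{-2J}.$$

The first sum is empty when $J=m$. □

*Proof of the lower bound in (a).* We first show that, for every integer $L\ge1$, inequality (7) holds with

$$\varepsilon=\frac\alpha{10JL},\qquad A=8,\qquad\eta=9e^{-L}.\tag{8}$$

For $L>J$, this follows directly from (5). For $L\le J$, put $M=\|g\|_{[-\alpha,\alpha]}$ and $\lambda=L^2\varepsilon\le\alpha$. By (6) and Cauchy's estimate on the circle of radius $\alpha j/J$, the $j$th coefficient of $g$ has absolute value at most $M(eJ/(\alpha j))^j$. The Taylor polynomial $g_L$ of degree $L$ therefore satisfies

$$\|g-g_L\|_{[-\lambda,\lambda]}\le M\sum_{j>L}(e/10)^j\le Me^{-L}.$$

Applying (5) to $g_L$ on $[-\lambda,0]$ gives

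$$|g(\varepsilon)|\le e^2\big(\|g\|_{[-\alpha,0]}+Me^{-L}\big)+Me^{-L},$$

which proves the claim.

Now take

$$L=\lceil C_1\log m\rceil,\qquad J=\min\Big\{m,\big\lceil C_2(m/\sqrt k+\log m)\big\rceil\Big\},$$

and use Lemma A.3 with (8). Condition (i) holds with $w=1/10$, so $\kappa\ge1/10$. Moreover,

$$\varepsilon=\frac1{100L\sqrt{mJ}}\ge\frac1{100Lm}.$$

Since $k\le m^2$, a large absolute $C_1$ gives both $\eta\le1/2$ and (ii). Condition (iii) is immediate if $J=m$. Otherwise it follows from

$$J\ge15\sqrt{10}\,m/\sqrt k+\log(640k/\varepsilon),$$

which holds for a large absolute $C_2$.

Lemma A.2 yields $b_n(m)\ge\varepsilon/320$. Finally, $m/\sqrt n\ge1$ implies $J\le C(m/\sqrt n)\log m$. Hence $\varepsilon\ge cn^{1/4}/(m\log^{3/2}m)$. □

*Proof of the lower bound in (b).* We may assume $\delta\le1$. For a constant $C_3\ge2$ to be chosen, put

$$J=\min\{m,\lceil C_3\log n\rceil\},\qquad\sigma=\frac\delta{12C_3},\qquad\varepsilon=\sigma^2\alpha .$$

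By (5), inequality (7) holds with $\eta=0$ and $A=e^{2J\sigma}\le n^{\delta/(2+\delta)}$. Lemma A.3 gives (i) with $w=1/(A+2)$, and it gives (ii). Also,

$$kw\ge\frac n{6A}\ge\frac{n^{2/(2+\delta)}}6\ge\frac{m^2}6 .$$

Thus $\kappa\ge1/6$ and $15m/\sqrt{kw}<37$.

Since $\varepsilon\ge\sigma^2/(10n)$, the right side of (iii) is at least $e^{-37}\sigma^2/(3840n^2)$. The left side is zero if $J=m$, and at most $n^{-C_3}$ otherwise. So (iii) holds once $C_3$ is large in terms of $\delta$. Lemma A.2 gives

$$b_n(m)\ge\frac\varepsilon{192}\ge c_\delta\sqrt{\frac{\min\{m,\log n\}}m}.\qquad\square$$

### A.2. Proof of the Upper Bound in Theorem 3.1

The upper bound in (b) is (3). For (a), we prove a more general statement that will also give Theorem 3.2.

A *sample polynomial of degree at most $J$* is a function $p\mapsto\mathbb E\,T(X_1,\dots,X_J)$ with a bounded complex kernel $T$. Linear combinations preserve the degree bound. Degrees add under products, because the factors can use disjoint samples. In particular, if $y$ is bounded, then a polynomial of degree $J$ in $\mathbb E_p\,y(X)$ is a sample polynomial of degree at most $J$.

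In the next two lemmas, assume $N\ge K\ge\max\{10,\log N\}$.

**Lemma A.4.** *If $\operatorname{Re}\zeta>0$ and $|\zeta|^2\le68N\operatorname{Re}\zeta$, then $e^{-\zeta y}$ is uniformly within $e^{-3K}$ on $0\le y\le1$ of a polynomial of degree at most $\lceil70\sqrt{NK}\rceil$.*

*Proof.* The function $g(\theta)=e^{-\zeta\sin^2\theta}$ is entire, even and $\pi$-periodic. Write $g(\theta)=\sum_jc_je^{2ij\theta}$. For real $u,v$, completing the square in $u$ gives

$$\operatorname{Re}\big(-\zeta(u+iv)^2\big)\le\frac{|\zeta|^2}{\operatorname{Re}\zeta}\,v^2 .$$

Put $\lambda=\sqrt{K/N}\le1$. On the lines $|\operatorname{Im}\theta|=\lambda$, we have $|\operatorname{Im}\sin\theta|^2\le\sinh^2\lambda\le2\lambda^2$, so $|g|\le e^{136K}$. Shifting the contour gives $|c_j|\le e^{136K-2|j|\lambda}$. For $J=\lceil70\sqrt{NK}\rceil$,

$$\sum_{|j|>J}|c_j|\le\lambda^{-1}e^{136K-2J\lambda}\le\sqrt N\,e^{-4K}\le e^{-3K}.$$

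Finally, $c_j=c_{-j}$, and $\cos2j\theta$ is a polynomial of degree $|j|$ in $y=\sin^2\theta$. □

**Lemma A.5.** *For every $\omega:\mathcal F\to\mathbb C$ with $|\omega|=1$, there is a sample polynomial $\Phi$ of degree at most $C\sqrt{NK}\log N$ such that*

$$\big|\Phi(p)-\exp\big(N\,\mathbb E_p[\omega(X)-1]\big)\big|\le e^{-K}\quad\text{for all }p.$$

*Its kernel is bounded by a number depending only on $N$ and $K$.*

*Proof.* Put $v=1-\omega$, so $|v|\le2$ and $\operatorname{Re}v=|v|^2/2$. Let $\lambda_j=2^{1-j}$ and $J=\lceil\log_2N\rceil+1$. For $0\le j<J$, define

$$\zeta_j=\lambda_j^2+8i\lambda_j,\qquad y_j^\pm=\frac12\Big(\frac{\operatorname{Re}v}{\lambda_j^2}\pm\frac{\operatorname{Im}v}{8\lambda_j}\Big)\mathbf 1\{\lambda_{j+1}<|v|\le\lambda_j\}.$$

On the indicated set, the first fraction lies in $(1/8,1/2]$ and the second has absolute value at most $1/8$. Hence $0\le y_j^\pm\le1$, and $v=y_j^+\zeta_j+y_j^-\bar\zeta_j$ on that set.

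Put $\chi=N\,\mathbb E[v\mathbf 1\{|v|\le\lambda_J\}]$. Then $|\chi|\le1$, $\operatorname{Re}\chi\ge0$, and

$$e^{-N\mathbb Ev}=e^{-\chi}\prod_{j<J}e^{-N\zeta_j\mathbb Ey_j^+}\,e^{-N\bar\zeta_j\mathbb Ey_j^-}.$$

There are $2J+1\le4K$ factors, each of modulus at most 1. Replace $e^{-\chi}$ by its Taylor polynomial of degree $\lceil3K\rceil$, with error at most $e^{-3K}$. Lemma A.4 applies to each other factor, because

$$\frac{|N\zeta_j|^2}{\operatorname{Re}(N\zeta_j)}=N(\lambda_j^2+64)\le68N.$$

The product of the approximations has the stated degree, and its error is at most $(1+e^{-3K})^{4K}-1\le e^{-K}$. The coefficients of these polynomials do not depend on $\omega$, and their arguments are means of functions bounded by 1. This gives the uniform bound on the kernel. □

Now consider a complete $q$-ary tree of depth $\ell$, with $q\ge2$. Each node $u$ at depth $j\ge1$ carries a function $\Delta_u:\mathcal F\to[-h_j,h_j]$, where $0<h_j\le1$. Each leaf $v$ carries an offset $o_v\in[-1,1]$. Write $u\preceq v$ when $u$ is a non-root node on the path to $v$, including $v$ itself. Define

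$$\Theta(p)=\min_{v\text{ leaf}}\Big(o_v+\sum_{u\preceq v}\mathbb E_p\Delta_u(X)\Big).$$

**Proposition A.6.** *Let $0<\varepsilon\le1/2$ and $\Lambda=\log(q/\varepsilon)$. There is a rule whose mean is within $C_\ell\,\varepsilon$ of $\Theta(p)$ for every $p$ and which uses at most*

$$C_\ell\,\Lambda^{\ell+2}\max_{1\le j\le\ell}\Big(\frac{h_jq^{j/4}}\varepsilon+q^{j/2}\Big)$$

*samples.*

*Proof.* All constants in this proof may depend on $\ell$.

**Step 1: a periodic approximation of the minimum.** Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. Let $A$ be the multilinear extension of the function

$$y\mapsto\left(\frac{\mathrm{Ch}_k\big(\sum_iy_i/(q-1)\big)}{\mathrm{Ch}_k\big(q/(q-1)\big)}\right)^2,\qquad y\in\{0,1\}^q.$$

This function equals 1 at the all-ones point. It is at most $4e^{-2k/\sqrt q}$ at every other vertex, because $\mathrm{Ch}_k(q/(q-1))\ge\frac12e^{k/\sqrt q}$. We can thus choose $k$ so that $A$ has degree at most $D=2k\le C\sqrt q\,\Lambda$ and

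$$0\le A\le1,\qquad\Big|A(y)-\prod_iy_i\Big|\le\varepsilon q^{-\ell}\qquad\text{on }[0,1]^q.\tag{9}$$

These inequalities extend from the vertices to the cube by multilinearity.

Put $R=\ell+2$. Choose an $8R$-periodic, $(1/\varepsilon)$-Lipschitz function $\phi:\mathbb R\to[0,1]$ that equals 0 on $[-2R,0]$ and 1 on $[\varepsilon,2R]$. Let $x=(x_u)$ be a real vector indexed by the non-root nodes. Define functions of a real variable recursively by

$$g_v(t)=\phi(t+o_v)\quad\text{at a leaf},\qquad g_v(t)=A\big((g_u(t+x_u))_{u\text{ child of }v}\big)\quad\text{otherwise}.$$

The function $g_v$ depends only on the coordinates of $x$ strictly below $v$. Set

$$G(x)=-R+\int_{-R}^Rg_{\rm root}(-t)\,dt,\qquad S_v(x)=o_v+\sum_{u\preceq v}x_u\quad(v\text{ a leaf}).$$

Then $|G|\le R$ everywhere. There are at most $q^\ell$ internal nodes, so (9) shows that $g_{\rm root}(-t)$ is within $\varepsilon$ of $\prod_v\phi(S_v-t)$.

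Suppose all $|S_v|\le R$ and $|t|\le R$. This product is then 1 for $t\le\min_vS_v-\varepsilon$ and 0 for $t\ge\min_vS_v$. Therefore

$$|G(x)-\min_vS_v(x)|\le(2R+1)\varepsilon\qquad\text{whenever all }|S_v(x)|\le R.\tag{10}$$

**Step 2: its Fourier coefficients.** For a periodic function, let $\|\cdot\|_W$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative.

The polynomial $A$ is 1-Lipschitz in each coordinate on $[0,1]^q$, so every $g_v$ is $(q^\ell/\varepsilon)$-Lipschitz. Cauchy–Schwarz and Parseval then give $\|g_v\|_W\le Cq^\ell/\varepsilon$.

Fix $j$ and the coordinates $x^{>j}$ at depths greater than $j$. Then $g_{\rm root}(-t)$ is a multilinear polynomial of degree at most $D^j$ in the $q^j$ quantities

$$g_v\Big(\sum_{u\preceq v}x_u-t\Big),\qquad v\text{ at depth }j.$$

This polynomial is bounded by 1 on the unit cube. By inclusion–exclusion, a monomial of degree $i$ has a coefficient of absolute value at most $2^i$. The absolute values of all its coefficients therefore sum to at most $(1+2q^j)^{D^j}$. Consequently, as a function of the coordinates at depths at most $j$,

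$$\|G(\cdot,x^{>j})\|_W\le R+2R\big((1+2q^j)\,Cq^\ell/\varepsilon\big)^{D^j}\le W_j:=\exp\big(C'q^{j/2}\Lambda^{j+1}\big).\tag{11}$$

This holds uniformly in $x^{>j}$.

**Step 3: smoothing with a large virtual sample.** Put

$$K_j=C_2\,q^{j/2}\Lambda^{j+1},\qquad N_j=K_j+C_1\Lambda\big(1+h_j^2/\varepsilon^2\big).$$

Independently for each depth $j$, draw a Poisson number of profiles with mean $N_j$. For $u$ at depth $j$, let $Y_u$ be the sum of $\Delta_u$ over these profiles, divided by $N_j$. Bernstein's inequality for Poisson sums gives

$$\Pr\big(|Y_u-\mathbb E\Delta_u|>\varepsilon/\ell\big)\le2\exp\Big(-\frac{N_j}4\min\Big\{1,\frac{\varepsilon^2}{\ell^2h_j^2}\Big\}\Big).$$

Choose $C_1$ so that these probabilities sum to at most $\varepsilon$ over all nodes. Then choose $C_2$ so that $K_j\ge\max\{10,\log N_j\}$ and $e^{-K_j}W_j\le\varepsilon$.

With probability at least $1-\varepsilon$, every $S_v(Y)$ is within $\varepsilon$ of its mean, and hence lies in $[-R,R]$. By (10) and $|G|\le R$,

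$$|\mathbb EG(Y)-\Theta(p)|\le C\varepsilon.\tag{12}$$

**Step 4: replacing the virtual sample.** Split each frequency by depth, $\xi=(\xi_1,\dots,\xi_\ell)$. The characteristic function of the depth-$j$ coordinates of $Y$ is

$$\varphi_j(\xi_j)=\exp\big(N_j\,\mathbb E_p[\omega-1]\big),\qquad\omega=\exp\Big(\frac i{N_j}\sum_u\xi_{j,u}\Delta_u\Big).$$

Let $\Phi_j(\xi_j)$ be its approximation from Lemma A.5 with parameters $N_j,K_j$. Then $|\Phi_j-\varphi_j|\le e^{-K_j}$ and $|\Phi_j|\le2$. Define

$$F(p)=\sum_\xi\hat G(\xi)\prod_j\Phi_j(\xi_j).$$

By (11) with $j=\ell$, the coefficients $\hat G(\xi)$ are absolutely summable. The kernels are uniformly bounded, so $F$ is a sample polynomial.

The same series with $\varphi_j$ in place of $\Phi_j$ equals $\mathbb EG(Y)$. Hence

$$F(p)-\mathbb EG(Y)=\sum_{j=1}^\ell\sum_\xi\hat G(\xi)\Big(\prod_{i<j}\Phi_i\Big)(\Phi_j-\varphi_j)\Big(\prod_{i>j}\varphi_i\Big).$$

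In the $j$th term, first sum $\hat G(\xi)\prod_{i>j}\varphi_i$ over the frequencies deeper than $j$. The result is the expected Fourier coefficient of $G(\cdot,Y^{>j})$ at $(\xi_1,\dots,\xi_j)$. By (11), the absolute values of these expectations sum to at most $W_j$. The $j$th term therefore has modulus at most $2^{j-1}e^{-K_j}W_j\le2^{j-1}\varepsilon$.

Together with (12), this shows that the real part of the kernel of $F$ has the required accuracy. It uses at most $\sum_jC\sqrt{N_jK_j}\log N_j$ samples. Since $\log N_j\le C\Lambda$ and

$$\sqrt{N_jK_j}\le C\Lambda^{j+1}\big(q^{j/2}+h_jq^{j/4}/\varepsilon\big),$$

the sample bound follows. □

*Proof of the upper bound in Theorem 3.1(a).* Put $\varepsilon=C_0n^{1/4}\log^3m/m$ for a large absolute constant $C_0$. If $\varepsilon>1/2$, use $b_n(m)\le1$. If $\varepsilon>n^{-1/4}$, then $\varepsilon^2>C_0\log^3m/m\ge2\log n/m$, and (3) suffices.

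Otherwise apply Proposition A.6 with $\ell=1$, $q=n$, $h_1=1$, zero offsets and $\Delta_z(X)=X(z)$. Here $\sqrt n\le n^{1/4}/\varepsilon$ and $\Lambda\le3\log m$. The rule has bias $O(\varepsilon)$ and uses at most $Cn^{1/4}\log^3m/\varepsilon\le m$ samples. □

### A.3. Proof of Theorem 3.2

*Lower bound.* Divide $[0,1]^d$ into $n=k^d$ cubes of side $1/k$, with centers $z_i$. For $y\in[-1,1]^n$, define on the $i$th cube

$$x_y(z)=\frac{y_i-1}2\Big(\frac1{2k}-\|z-z_i\|_\infty\Big).$$

This function vanishes on the boundary of each cube, is 1-Lipschitz, and is affine in $y$. For a random vector $Y$,

$$\min_z\mathbb E\,x_Y(z)=\frac{\min_i\mathbb EY_i-1}{4k}.$$

A rule for Lipschitz profiles therefore yields a rule for $n$ contexts, and

$$b_d^{\rm Lip}(m)\ge\frac{b_{k^d}(m)}{4k}.$$

For large $m$, apply Theorem 3.1(a) with $k=2$ if $d\le4$, and with $k=\lfloor m^{2/d}\rfloor$ if $d>4$. This gives

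$$b_d^{\rm Lip}(m)\ge c_d\,m^{-\min\{1,\,1/2+2/d\}}\log^{-3/2}m .$$

*Upper bound.* By monotonicity in $d$, we may assume $d\ge4$. Fix $\ell$, and let constants depend on $d$ and $\ell$. For an integer $k\ge2$, put

$$q=k^d,\qquad h=k^{-\ell},\qquad\varepsilon=h^{1+d/4}.$$

Repeated subdivision gives a $q$-ary tree whose depth-$j$ nodes are closed cubes $u$ of side $k^{-j}$, with centers $z_u$. Let $\Delta_u(X)=X(z_u)$ at depth 1, and $\Delta_u(X)=X(z_u)-X(z_{{\rm parent}(u)})$ at greater depths. We may take $h_j=k^{1-j}$. With the offsets

$$o_v^*=\min_{z\in v}\mathbb E[X(z)-X(z_v)],$$

the quantity $\Theta(p)$ equals $\min_z\mathbb EX(z)$.

We estimate these offsets from a first batch of $m_0$ samples. Choose an $\varepsilon$-net in each leaf cube, with at most $C\varepsilon^{-d}$ points in total. Let $o_v$ be the least empirical mean of $X(z)-X(z_v)$ over the net of $v$. These differences are bounded by $h$, so

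$$\mathbb E\max_v|o_v-o_v^*|\le\varepsilon+h\sqrt{2\log(2C\varepsilon^{-d})/m_0}.$$

This is at most $2\varepsilon$ for some $m_0\le Ch^{-d/2}\log k$.

Now apply Proposition A.6 with the offsets $o_v$ to fresh samples. Changing the offsets changes $\Theta$ by at most $\max_v|o_v-o_v^*|$, so the combined rule has bias at most $C\varepsilon$. Since $d\ge4$,

$$q^{j/2}\le h^{-d/2},\qquad\frac{h_jq^{j/4}}\varepsilon=\frac{k\cdot k^{j(d/4-1)}}\varepsilon\le k\,h^{-d/2}.$$

The total number of samples is at most $C(\log k)^{\ell+2}k^{1+\ell d/2}\le C'k^{2+\ell d/2}$. Taking the largest $k$ for which the last expression is at most $m$ gives

$$b_d^{\rm Lip}(m)\le C\,m^{-\ell(1+d/4)/(2+\ell d/2)}$$

for all large $m$. The exponent tends to $-(1/2+2/d)$ as $\ell\to\infty$. □

### A.4. Proof of Theorem 4.1

*(a)* Put $b=b_n(m)/2\in(0,1/2]$ and

$$T(x_1,\dots,x_m)=\frac2H\,\Psi\Big(\frac H2x_1,\dots,\frac H2x_m\Big).$$

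By (2), there is a finitely supported $p$ for which the error $E=\mathbb ET-\min_z\mathbb EX(z)$ satisfies $|E|>b$. Define

$$v=(1-\beta)\,\mathbb EX(1)+\beta\min_z\mathbb EX(z),\qquad c_0=\frac{v+\beta b\operatorname{sign}E}2\in[-1,1].$$

Let the nominal next context always be 1. The RS-MDP has three kinds of states.

- An absorbing state $[c]$ pays $c$ at every step. Only finitely many values of $c$ are needed.
- For each $x$ in the support of $p$, there is a state that, in context $z$, pays $x(z)/2$ and moves to $[x(z)/2]$.
- The initial state pays 0. The *risky* action moves to a state $x\sim p$, and the *safe* action moves to $[c_0]$.

The two actions have the same effect outside the initial state.

At $[c]$, the backup does not depend on the context or action. A fixed point therefore has a single value $y$ there. Normalization gives $y=c+\gamma\operatorname{clip}(y)$, whose unique solution is $y=Hc$. It follows that $Q(x,z,a)=Hx(z)/2$. The same equations hold for $Q^*$.

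The values at the initial state are now determined:

| Action | $Q^*$ | $Q$ |
|---|---|---|
| risky | $\frac{\gamma H}2\,v$ | $\frac{\gamma H}2(v+\beta E)$ |
| safe | $\frac{\gamma H}2(v+\beta b\operatorname{sign}E)$ | $\frac{\gamma H}2(v+\beta b\operatorname{sign}E)$ |

So the fixed point exists and is unique, and $\|Q-Q^*\|_\infty\ge\gamma\beta Hb/2$. The safe value lies strictly between the true and computed risky values. The greedy policy therefore takes the wrong action and loses

$$\frac{\gamma\beta Hb}2=\frac{\gamma\beta\,b_n(m)}{4(1-\gamma)}.$$

*(b)* Choose a rule $T$ with bias at most $\frac32b_n(m)$. Taking $p$ to be a point mass shows that $T$ is within $\frac32b_n(m)$ of $v$ on the input whose entries all equal $v$. Redefine it to equal $v$ on each such input. The resulting rule is normalized and has bias at most $3b_n(m)$.

Let $\Psi(x_1,\dots,x_m)=H\,T(x_1/H,\dots,x_m/H)$. For every $Q$,

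$$\|\mathcal B_\Psi Q-\mathcal BQ\|_\infty\le3\gamma\beta H\,b_n(m).$$

Since $\mathcal B$ is a $\gamma$-contraction with fixed point $Q^*$,

$$\|Q_t-Q^*\|_\infty\le\gamma\|Q_{t-1}-Q^*\|_\infty+3\gamma\beta H\,b_n(m).$$

Summing the geometric series completes the proof. □
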